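\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\risk}{\mathfrak{R}}
\newcommand{\peff}{p_{\mathrm{eff}}}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator*{\minimize}{minimize}

\title{\textbf{RIGID and Beyond: The Minimax Risk of Linear Regression with Arbitrary Missing Patterns}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the minimax rate of linear regression when features and responses are missing independently of their values, for an arbitrary law of the missing pattern and an arbitrary signal-to-noise ratio. For well-conditioned features the rate is $\Phi/n$, where $\Phi$ is the value of an explicit convex program built from the pattern law. The upper and lower bounds agree up to constants that are free of the dimension, the number of patterns and the signal strength. They agree for every sample size when the signal is no larger than the noise, and otherwise after a burn-in that cannot be shortened in general. The rate is attained in polynomial time, under fourth moment assumptions, and with the covariance known or unknown.

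We also strengthen the population-level theorem of Aghasi, Feizollahi and Ghadimi on their robust estimator RIGID. We obtain a finite-sample error bound for every covariance and every robustness radius, an explicit modulus of strong convexity, and the exact radius at which the solution vanishes.
\end{abstract}

\section{Introduction}

Regression data are often assembled from records that do not list the same variables. Even when the entries are missing completely at random \cite{rubin}, the statistical cost is not described by a missing ratio. It depends on which variables are seen together, and on how much signal the unseen variables carry.

Aghasi, Feizollahi and Ghadimi \cite{rigid} proposed RIGID, which fits a linear model against the least favorable values of the missing features in a conditional confidence region. Their main statistical result \cite[Theorem 3]{rigid} concerns the population risk, for Gaussian features of known covariance. It gives conditions under which the minimizer is unique, tends to the true coefficients as the robustness radius tends to zero, and vanishes for a large radius. They leave open the estimation error and a characterization of the worst-case risk.

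Rates are known for special families of patterns. Independent erasures are studied in \cite{loh,wang,cam,sportisse}. The strongest minimax results that we know are due to Risebrow and Berrett \cite{rb}, who give matching bounds in two settings. In the first, the number of patterns is treated as a constant. In the second, the patterns are balanced, so that variables are seen at a common rate and pairs of variables at about the square of that rate. Their rates assume a bounded signal-to-noise ratio, except in the non-sparse case with finitely many patterns and additional unlabelled data \cite[Table 1]{rb}. For general patterns accompanied by a complete sample, Berrett \cite{berrett} expresses the asymptotic efficiency bound of a linear functional through a quadratic program. Adversarial erasures, for which consistent estimation is impossible, are treated in \cite{dia}.

We make two contributions. First, we remove both the structural restriction on the patterns and the restriction on the signal strength in non-sparse regression. Our main result, Theorem \ref{th:main}, identifies the minimax rate with the value of one convex program. The non-sparse rates in \cite[Table 1]{rb} arise as special values of this program. For strong signals it is no longer governed by the orders of the pairwise observation rates. The main difficulty is the lower bound, because a strong signal makes the response a proxy for the missing features. Second, Theorem \ref{th:rigid} sharpens each of the four parts of \cite[Theorem 3]{rigid}. With a known covariance, it shows that RIGID with a small radius is rate-optimal for weak signals, and that a weighted version is rate-optimal for all signals.

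Section \ref{sec:ps} sets up the problem and defines the program. Section \ref{sec:alg} presents the estimator, and Section \ref{sec:risk} establishes its optimality. Section \ref{sec:rigid} returns to RIGID. Examples are worked out in Section \ref{sec:ex}, and Section \ref{sec:end} lists what remains open. The proofs are collected in the Appendix.

\paragraph{Notation.}
We write $[p]=\{1,\dots,p\}$, and $e_j$ for the coordinate vectors. A set in a subscript selects entries. The norm $\|\cdot\|$ is Euclidean or spectral, $\|\cdot\|_F$ is the Frobenius norm, and $\|u\|_S^2=u^\top Su$. We put $\log_+t=\max(\log t,0)$. The positive constants $c,C$ are universal, while $c_K,C_K$ depend only on $K$; all may change between lines. The symbols $\asymp$ and $\asymp_K$ denote equality up to such constants.

\section{Problem Statement}\label{sec:ps}

Let $y=x^\top\beta_0+\epsilon$ with $x\in\R^p$, and index $z=(y,x)$ by $\{0\}\cup[p]$. We observe $n$ independent copies of $(\cA,z_\cA)$, where $\cA\subseteq\{0\}\cup[p]$ is the set of available entries. The available features are $A=\cA\setminus\{0\}$, and the missing features are $M=[p]\setminus\cA$. Consider the following assumptions.
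\begin{itemize}
\item[A.1] The noise $\epsilon\sim\cN(0,\sigma_0^2)$ is independent of $x$.
\item[A.2] The features satisfy $x\sim\cN(0,\Sigma)$ with $\Sigma\succ0$.
\item[A.3] The pattern $\cA$ is independent of $z$ and has an arbitrary law $\pi$.
\end{itemize}
These are the assumptions of \cite{rigid}, except that the response may also be missing. Assumption A.3 is in force throughout.

Fix $B,\sigma>0$. Let $\cG(B,\sigma)$ be the class of laws satisfying A.1 and A.2 with $\|\beta_0\|\le B$, $\sigma_0\le\sigma$ and $I/2\preceq\Sigma\preceq2I$. For $K\ge2$, it is contained in the class $\cF_K(B,\sigma)$ of all laws with $\|\beta_0\|\le B$ and
\[
\E[x\epsilon]=0,\qquad \Sigma:=\E xx^\top\succeq K^{-2}I,\qquad \|\epsilon\|_{L^4}\le K\sigma,\qquad \|u^\top x\|_{L^4}\le K\|u\|\quad\text{for all }u.
\]
The larger class requires neither ellipticity nor a linear conditional mean. For a class $\mathcal P$ and a given $\pi$, the minimax risk is
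\[
\risk_n(\mathcal P)=\inf_{\hat\beta}\sup_{\mathcal P}\E\|\hat\beta-\beta_0\|^2 .
\]
We say that $\Sigma$ is known if $\hat\beta$ may depend on it.

Put $\pi_{jk}=\mathbb P(j,k\in\cA)$. In statements about the minimax risk we assume that $\pi_{0j}>0$ for all $j\in[p]$ and, when $\Sigma$ is unknown, that $\pi_{jk}>0$ for all $j,k\in[p]$. Otherwise a second moment of $z$ is never observed, and $\beta_0$ is not identifiable.

Call $w=(w_1,\dots,w_p)$ \emph{admissible} if each $w_j$ is a real function of $\cA$ which vanishes unless $0,j\in\cA$, and $\E w_j=1$. Write $\mu_{jk}=\E[w_j1_{k\in M}]$. The central quantity of this paper is
\begin{equation}\label{eq:Phi}
\Phi=\min_{w\ \mathrm{admissible}}\left\{\sigma^2\sum_{j=1}^p\E w_j^2+B^2\max_{k\in[p]}\sum_{j=1}^p\left(\E[w_j^21_{k\in M}]+\frac{\mu_{jk}^2}{\pi_{jk}}\right)\right\}.
\end{equation}
Here $w_j$ is the weight that the $j$-th normal equation gives to a pattern. The first term is the cost of the noise. The second is the cost of the signal carried by missing features. The third is the cost of learning $\Sigma_{jk}$ well enough to correct for the absence of $x_k$. We denote by $\Phi^\circ$ the value of \eqref{eq:Phi} without the terms $\mu_{jk}^2/\pi_{jk}$. Both programs are convex, both minima are attained, and $\Phi\ge\Phi^\circ\ge p\sigma^2$.

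\section{The Solution Method}\label{sec:alg}

Our estimator is projected gradient descent, with a robustly weighted estimate of the gradient. Debiased gradients for missing data appear in \cite{loh,ma,sportisse}, corrections of an estimating equation by other patterns go back to \cite{rrz}, and growing batches are a standard device \cite{fs}. What is specific to our method is the choice of the weights.

Fix a point $b$ with $\|b\|\le B$, and put $u=(1,-b)$. The descent direction $\Sigma(\beta_0-b)$ has coordinates $\E[x_j\,u^\top z]$. It may happen that no sample reveals $u^\top z$, so we split $u$ into pieces which individual samples can evaluate. The cost of a piece $c=(c_0,c_{[p]})$ is
\[
\varphi_b(c)=\max_{\|\beta-b\|\le\sigma}\|c_{[p]}+c_0\beta\|^2=\left(\sigma|c_0|+\|c_{[p]}+c_0b\|\right)^2 .
\]
This has the form of the RIGID loss, applied to weights in place of residuals. Given a batch of $m$ samples, for each $j\in[p]$ we solve
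\begin{equation}\label{eq:weights}
\minimize_{c_{1j},\dots,c_{mj}\in\R^{1+p}}\quad\sum_{i=1}^m\varphi_b(c_{ij})+\varphi_b\Big(\sum_{i=1}^mc_{ij}-u\Big),
\end{equation}
where $c_{ij}$ is supported on $\cA_i$, and $c_{ij}=0$ if $j\notin\cA_i$. The estimated direction $g(b)$ has coordinates
\[
g_j(b)=\sum_{i=1}^mx_{ij}\,c_{ij}^\top z_i ,
\]
and involves only available entries. When $\Sigma$ is known, we add a free vector $(0,r_j)$ inside the last term of \eqref{eq:weights}, and add $(\Sigma r_j)_j$ to $g_j(b)$.

It is enough to solve \eqref{eq:weights} within a factor of two. The positive definite quadratic form
\[
Q_b(c)=\sigma^2c_0^2+\|c_{[p]}+c_0b\|^2
\]
satisfies $Q_b\le\varphi_b\le2Q_b$. Hence a least squares problem of size polynomial in $m$ and $p$ suffices.

Let $\alpha=K^{-4}$, and let $\Pi$ be the projection onto the ball of radius $B$. Starting from $b^0=0$, we iterate
\begin{equation}\label{eq:iter}
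b^t=\Pi\left(b^{t-1}+K^{-2}g(b^{t-1})\right),\qquad t=1,\dots,T,
\end{equation}
where round $t$ uses a fresh batch of size
\[
m_t=\left\lfloor\frac n2\left(\frac1T+\frac\alpha4\Big(1-\frac\alpha4\Big)^{T-t}\right)\right\rfloor .
\]
These sizes sum to at most $n$.

\begin{theorem}\label{th:upper}
If $0\le T\le n\sigma^2/(128K^8\Phi)$, then for every law in $\cF_K(B,\sigma)$,
\[
\E\|b^T-\beta_0\|^2\le C_K\frac{\Phi}{n}+B^2e^{-\alpha T/2}.
\]
When $\Sigma$ is known, the statement holds with $\Phi^\circ$ in place of $\Phi$.
\end{theorem}
\begin{proof}
See Appendix \ref{pf:upper}.
\end{proof}

The method takes $B$, $\sigma$, $K$ and $T$ as inputs. It does not use $\pi$, and it has no tuning parameter per pattern. For instance, $T=\lceil2K^4\log(e+nB^2/\sigma^2)\rceil$ gives the risk $C_K\Phi/n$ simultaneously for all $\pi$ with $n\ge128K^8T\Phi/\sigma^2$.

\section{Characterization of the Worst-Case Risk}\label{sec:risk}

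We now state the main result. No estimator improves on the rate of Theorem \ref{th:upper}, even for Gaussian data and with $\pi$ given.

\begin{theorem}\label{th:main}
For all $n,p,\pi,B,\sigma$ and $K\ge2$,
\begin{equation}\label{eq:main}
c\min\left\{\frac\Phi n,\sigma^2,B^2\right\}\le\risk_n(\cG(B,\sigma))\le\risk_n(\cF_K(B,\sigma))\le C_K\frac\Phi n+2B^2e^{-c_Kn\sigma^2/\Phi}.
\end{equation}
Consequently, for both classes,
\begin{equation}\label{eq:rate}
\risk_n\asymp_K\min\left\{\frac\Phi n,B^2\right\}\qquad\text{whenever}\qquad n\ge C_K\frac{\Phi}{\sigma^2}\log_+\frac B\sigma .
\end{equation}
When $\Sigma$ is known, both statements hold with $\Phi^\circ$ in place of $\Phi$.
\end{theorem}
\begin{proof}
See Appendix \ref{pf:main}.
\end{proof}

The condition in \eqref{eq:rate} is empty when $B\le\sigma$. For large $B/\sigma$ its order cannot be improved in general. To see this, let $p=1$, let the response always be available, and let the feature be available with probability $q\le1/2$. Then $\Phi=\sigma^2/q$. If the feature is never seen, the coefficients $B$ and $-B$ cannot be distinguished, so
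\[
\risk_n\ge B^2(1-q)^n\ge B^2e^{-2n\sigma^2/\Phi}.
\]
Thus the exponential term in \eqref{eq:main} is needed as well.

\section{Estimation Error of RIGID}\label{sec:rigid}

In this section A.1--A.3 hold, the response is always available, and $\Sigma$ is known. We place no bound on its condition number. Let $\bar x=\E[x\mid A,x_A]$, and let $\bar\Sigma_M$ be the conditional covariance of $x$, which is the Schur complement $\Sigma/\Sigma_{AA}$ padded with zeros. For weights $0<\omega(M)\le1$, let $\hat\beta^\gamma$ be any solution of
\begin{equation}\label{eq:rigid}
\minimize_\beta\quad\frac1n\sum_{i=1}^n\omega(M_i)\left(|y_i-\bar x_i^\top\beta|+\gamma\|\beta\|_{\bar\Sigma_{M_i}}\right)^2 .
\end{equation}
RIGID is the case $\omega=1$ \cite[Proposition 1]{rigid}. In that case we denote the expected objective by $\cL(\beta;\gamma)$, and its minimizer by $\beta^\gamma$. The matrix $P_M=I-\Sigma^{-1/2}\bar\Sigma_M\Sigma^{-1/2}$ is the orthogonal projection onto the span of $\{\Sigma^{1/2}e_j:j\in A\}$. Define
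\[
H=\E[\omega(M)P_M],\qquad\lambda=\lambda_{\min}(H),\qquad v_*=\max_M\,\omega(M)\big(\sigma_0^2+\|\beta_0\|_{\bar\Sigma_M}^2\big),
\]
and put $\peff=\tr H^{-1}$ when $H\succ0$. Let $c_0\approx0.798$ be the mean absolute value of a standard normal variable.

\begin{theorem}\label{th:rigid}
Under the assumptions of this section, the following hold.
\begin{itemize}
\item[(a)] $H\succ0$ if and only if every feature is available with positive probability.
\item[(b)] The function $\cL(\beta;\gamma)-(1-c_0)\min(1,\gamma^2)\|\beta\|_\Sigma^2$ is convex in $\beta$.
\item[(c)] Let $H\succ0$, $\eta\in(0,1)$ and $n\ge C\peff/\eta$. With probability at least $1-\eta$, for all $\gamma\ge0$ and all solutions of \eqref{eq:rigid},
\[
\|\hat\beta^\gamma-\beta_0\|_\Sigma^2\le\frac{Cv_*}{\eta}\left(\frac{\peff}{n}+\frac{\gamma^2}{\lambda^2}\right).
\]
\item[(d)] Let $\beta_0\neq0$ and $\gamma>0$. Then $\beta^\gamma=0$ if and only if
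\[
\gamma\ge\frac{1}{c_0(\sigma_0^2+\|\beta_0\|_\Sigma^2)^{1/2}}\ \sup_{u\in\R^p}\frac{|u^\top\E[\Sigma-\bar\Sigma_M]\beta_0|}{\E\|u\|_{\bar\Sigma_M}},
\]
where $0/0=0$ and $t/0=\infty$ for $t>0$.
\item[(e)] Let $\omega=1$, $H\succ0$ and $B\le\sigma$. For every estimator $\hat\beta$, there are $\beta_0$ and $\sigma_0$ with $\|\beta_0\|_\Sigma\le B$ and $\sigma_0\le\sigma$ such that $\|\hat\beta-\beta_0\|_\Sigma^2\ge c\min\{\sigma^2\peff/n,B^2\}$ with probability at least $c$.
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix \ref{pf:rigid}.
\end{proof}

Parts (a)--(d) correspond to the four parts of \cite[Theorem 3]{rigid}. The matrix condition there becomes a condition on the patterns alone, strict convexity becomes strong convexity, the population limit becomes a finite-sample bound, and the sufficient threshold becomes exact. Thresholds of the type in (d) are known for adversarial training with complete data \cite{ribeiro}.

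In the setting of (e) we have $v_*\le2\sigma^2$. Parts (c) and (e) therefore show that RIGID is rate-optimal for $\gamma\le\lambda\sqrt{\peff/n}$, with universal constants, for every $\Sigma$ and every $\pi$. For stronger signals we use inverse-variance weights, as Risebrow and Berrett \cite{rb} do for least squares.

\begin{proposition}\label{prop:weighted}
Let the law belong to $\cG(B,\sigma)$, let $\eta\in(0,1)$, and let $n\ge C\eta^{-1}(\Phi^\circ/\sigma^2)(1+\log_+(B/\sigma))$. Compute the estimator $\tilde\beta$ attaining the upper bound in Theorem \ref{th:main} from $n$ further samples, and set $\omega(M)=\sigma^2/(\sigma^2+\|\tilde\beta_M\|^2)$. With probability at least $1-2\eta$,
\[
\|\hat\beta^\gamma-\beta_0\|^2\le\frac{C\Phi^\circ}{\eta n}\qquad\text{for all }0\le\gamma\le\lambda\sqrt{\peff/n}.
\]
\end{proposition}
\begin{proof}
See Appendix \ref{pf:weighted}.
\end{proof}

\section{Examples and Discussions}\label{sec:ex}

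The program \eqref{eq:Phi} can be evaluated in closed form in two basic situations.

\begin{proposition}\label{prop:ex}
(a) If $B\le\sigma$, then for every $\pi$,
\[
\Phi\asymp\sigma^2\sum_{j=1}^p\frac1{\pi_{0j}}+B^2\max_{k\in[p]}\sum_{j=1}^p\frac1{\pi_{jk}} .
\]
(b) Let $p\ge2$, let the response always be available, and let the features be available independently with probability $q\in(0,1)$. Then for all $B$ and $\sigma$,
\[
\Phi\asymp p\min\left\{\frac{\sigma^2}{q^p},\ \frac{\sigma^2}{q}+\frac{(1-q)B^2}{q^2}\right\}.
\]
\end{proposition}
\begin{proof}
See Appendix \ref{pf:ex}.
\end{proof}

For balanced patterns, or for a bounded number of patterns, part (a) gives the two non-sparse rates in \cite[Table 1]{rb}, with expected pattern counts in place of the fixed counts used there. Part (b) shows that under independent erasures, the better of complete-case weighting and uniform weighting always attains the optimal rate.

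Part (a) also covers laws of neither type. Group the features into $p/2$ pairs, and always reveal the response. Independently for each pair, reveal both members with probability $1/p$, and otherwise reveal one member at random. Then $\pi_{jk}=1/p$ for partners, and $\pi_{jk}\ge1/4$ in all other cases. For $B\le\sigma$ we get $\Phi\asymp p\sigma^2$, as with complete data. In comparison, the quantity $p/\min_{j,k}\pi_{jk}$, whose empirical version controls the covariance estimate in \cite[Theorem 4]{rigid}, is of order $p^2$.

For strong signals, the orders of the $\pi_{jk}$ do not determine the rate. Let $p\ge3$, and let every sample contain the response and miss exactly one feature, chosen uniformly from $[r]$, where $3\le r\le p$. All the $\pi_{jk}$ then lie in $[1/3,1]$, and yet
\[
\Phi\asymp p\sigma^2+\frac prB^2 .
\]
The upper bound follows from the weights $w_j=1_{j\in A}/\pi_{jj}$. For the lower bound, replace the maximum in \eqref{eq:Phi} by the average over $k\in[r]$, and use $\E w_j^2\ge1$. When $B^2\ge p\sigma^2$, the rates for $r=3$ and $r=p$ differ by a factor of order $p$.

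\section{Concluding Remarks}\label{sec:end}

One convex program describes the cost of missing data in linear regression, for all pattern laws and signal strengths. Its primal solutions give the weights of an optimal estimator, and its dual solutions give the hardest models.

Several questions remain. When $B\gg\sigma$ and $n$ is below the burn-in in \eqref{eq:rate}, the two sides of \eqref{eq:main} need not agree. In particular, we do not characterize the noiseless problem. We have not determined the sharp dependence on $K$, and our estimator needs the bounds $B$ and $\sigma$. Sparse coefficients, which are treated in \cite{rb} for special patterns, and missingness that depends on the data are outside our results.

\appendix
\section{Appendix}

\subsection{Proof of Theorem \ref{th:upper}}\label{pf:upper}

The proof rests on the following lemma, which is proved at the end of this subsection. When $\Sigma$ is known, read $\Phi^\circ$ for $\Phi$ throughout.

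\begin{lemma}\label{lem:grad}
For a fixed $b$ with $\|b\|\le B$ and a batch of size $m$,
\[
\E\|g(b)-\Sigma(\beta_0-b)\|^2\le\frac{16K^4\Phi}{m}\left(1+\frac{\|b-\beta_0\|^2}{\sigma^2}\right).
\]
\end{lemma}

The case $T=0$ is trivial, so let $T\ge1$. Put $\delta_t=b^t-\beta_0$ and $\xi_t=g(b^{t-1})+\Sigma\delta_{t-1}$. Since $K^{-2}I\preceq\Sigma\preceq K^2I$ and $\Pi$ is a contraction fixing $\beta_0$,
\[
\|\delta_t\|^2\le\left((1-\alpha)\|\delta_{t-1}\|+\sqrt\alpha\,\|\xi_t\|\right)^2\le(1-\alpha)\|\delta_{t-1}\|^2+\|\xi_t\|^2 .
\]
We have $n/(2T)\ge1$, so rounding reduces a batch by at most half. Therefore
\[
m_t\ge\frac n{4T}\ge\frac{32K^8\Phi}{\sigma^2},\qquad m_t\ge\frac{n\alpha}{16}\Big(1-\frac\alpha4\Big)^{T-t}.
\]
Batch $t$ is independent of $b^{t-1}$. Lemma \ref{lem:grad} and the first bound on $m_t$ give
\[
\E\|\delta_t\|^2\le\Big(1-\frac\alpha2\Big)\E\|\delta_{t-1}\|^2+\frac{16K^4\Phi}{m_t}.
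\]
Iterating, and using the second bound on $m_t$, we obtain
\[
\E\|\delta_T\|^2\le B^2e^{-\alpha T/2}+\frac{256K^8\Phi}{n}\sum_{s\ge0}\left(\frac{1-\alpha/2}{1-\alpha/4}\right)^s .
\]
The series is at most $4/\alpha$, which completes the proof.

\subsubsection{Proof of Lemma \ref{lem:grad}}

For a deterministic vector $c$,
\[
c^\top z=c_0\epsilon+c_0x^\top(\beta_0-b)+x^\top(c_{[p]}+c_0b).
\]
The triangle inequality in $L^4$ and the Cauchy--Schwarz inequality yield
\begin{equation}\label{eq:moment}
\E(x_j\,c^\top z)^2\le\Lambda\,\varphi_b(c),\qquad\Lambda=K^4\left(1+\|b-\beta_0\|/\sigma\right)^2 .
\end{equation}
Condition on the patterns. This fixes the $c_{ij}$ and, by A.3, leaves the law of the $z_i$ unchanged. By \eqref{eq:moment}, the variance of $g_j(b)$ is at most $\Lambda\sum_i\varphi_b(c_{ij})$. Its bias is $\E[x_j(\sum_ic_{ij}-u)^\top z]$, whose square is at most $\Lambda\varphi_b(\sum_ic_{ij}-u)$. Hence its conditional mean squared error is at most $2\Lambda V_j$, where $V_j$ is the optimal value of \eqref{eq:weights} and the factor two allows for an approximate solution.

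To bound $V_j$, let $w$ solve \eqref{eq:Phi}, and define a random vector $c=c(\cA)$ by
\[
c_0=w_j,\qquad c_k=-b_k\left(w_j1_{k\in A}+\frac{\mu_{jk}}{\pi_{jk}}1_{j,k\in A}\right),\quad k\in[p].
\]
The choice $c_{ij}=c(\cA_i)/m$ is feasible, and $\E c=u$. Moreover,
\[
c_k+c_0b_k=b_k\left(w_j1_{k\in M}-\frac{\mu_{jk}}{\pi_{jk}}1_{j,k\in A}\right),
\]
where the two terms have disjoint supports. It follows that
\[
\E Q_b(c)=\sigma^2\E w_j^2+\sum_kb_k^2\left(\E[w_j^21_{k\in M}]+\frac{\mu_{jk}^2}{\pi_{jk}}\right).
\]
By independence, both $\sum_iQ_b(c_{ij})$ and $Q_b(\sum_ic_{ij}-u)$ have expectation at most $\E Q_b(c)/m$. Using $\varphi_b\le2Q_b$ and $\|b\|\le B$, we get $\sum_j\E V_j\le4\Phi/m$. The total error is thus at most $8\Lambda\Phi/m$, which gives the claim.

When $\Sigma$ is known, the vector $(0,r_j)$ is added to $\sum_ic_{ij}$ in the bias. We take $c_k=-b_kw_j1_{k\in A}$ and $(r_j)_k=-b_k\mu_{jk}$. Then $\E c+(0,r_j)=u$, and the same calculation holds without the terms $\mu_{jk}^2/\pi_{jk}$.

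\subsection{Proof of Theorem \ref{th:main}}\label{pf:main}

The upper bound in \eqref{eq:main} is Theorem \ref{th:upper} with $T=\lfloor n\sigma^2/(128K^8\Phi)\rfloor$. To deduce \eqref{eq:rate} from \eqref{eq:main}, put $\chi=n\sigma^2/\Phi$. If $c_K\chi\ge4\log_+(B/\sigma)$, then
\[
B^2e^{-c_K\chi}\le\sigma^2e^{-c_K\chi/2}\le C_K\Phi/n .
\]
The zero estimator has risk at most $B^2$. The term $\sigma^2$ can be dropped from the lower bound at the cost of a constant, since under the condition in \eqref{eq:rate} either $B\le e\sigma$ or $\chi\ge1$.

It remains to prove the lower bound. We use the dual of the weight problem to find hard alternatives, in the spirit of \cite{donoho}, and then a variant of Assouad's method \cite{tsybakov}. To cover both cases, put $\bar\pi_{jk}=\pi_{jk}$ if $\Sigma$ is unknown. If $\Sigma$ is known, put $\bar\pi_{jk}=\infty$ and read $\Phi^\circ$ for $\Phi$. Define
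\[
n_0=\frac{\Phi}{\min(\sigma^2,B^2)}\ge1,\qquad\Psi=\max_{k\in[p]}\sum_{j=1}^p\frac1{\bar\pi_{jk}},\qquad\zeta=\frac{B^2}{\Phi}.
\]
The minimax risk is nonincreasing in $n$, so it suffices to prove the bound $c\Phi/n$ for $n\ge n_0$. Halving $B$ changes $\Phi$ by a factor of at most four, so we may work in $\cG(2B,\sigma)$. We need two lemmas, whose proofs follow the main argument.

\begin{lemma}\label{lem:ridge}
We have $\Psi\le2n_0$. Moreover, the value $F$ of \eqref{eq:Phi} with the denominators $\pi_{jk}$ replaced by $\bar\pi_{jk}+\zeta$ satisfies $\Phi/8\le F\le\Phi$.
\end{lemma}

For a center $\beta\in\R^p$, we use the coordinates $(x,\xi)$ with $\xi=y-x^\top\beta$. Put $v=\sigma^2+\|\beta_M\|^2$, and define the linear map
\[
R_\cA(x,\xi)=\begin{cases}\big(x_A,\ (\xi+\beta_M^\top x_M)/\sqrt v\big),&0\in\cA,\\ x_A,&0\notin\cA.\end{cases}
\]
Since $\xi+\beta_M^\top x_M=y-\beta_A^\top x_A$, observing $R_\cA(x,\xi)$ is equivalent to observing $z_\cA$. For $\Gamma_0=\operatorname{diag}(I,\sigma^2)$, we have $R_\cA\Gamma_0R_\cA^\top=I$.

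\begin{lemma}\label{lem:dirs}
There are a center $\beta$ with $\|\beta\|^2\le3B^2$, a set $L\subseteq[p]$, numbers $d_l>0$, and symmetric matrices
\[
D_l=\begin{bmatrix}U_l&m_l\\ m_l^\top&0\end{bmatrix},\qquad l\in L,
\]
with the following properties:
\begin{itemize}
\item[(i)] $S:=\sum_{l\in L}d_l^2$ lies in $[F/260,F]$;
\item[(ii)] $\|m_l\|\le10d_l$ and $e_l^\top m_l\ge d_l/2$;
\item[(iii)] $\|\sum_ls_lU_l\|\le2\sqrt\Psi$ for all $s\in\{-1,1\}^L$;
\item[(iv)] $\E\|R_\cA D_lR_\cA^\top\|_F^2\le C$.
\end{itemize}
\end{lemma}

\noindent\textbf{The models.} Let $\tau>0$ be a small universal constant with $13\sqrt\tau\le1/8$, and put $a=\tau/\sqrt n$. Draw $s$ uniformly from $\{-1,1\}^L$. By (ii), $\E\|\sum_ls_lm_l\|^2\le100S$. Call $s$ \emph{good} if $\|\sum_ls_lm_l\|^2\le100S/\tau$, which fails with probability at most $\tau$. Put $(U(s),m(s))=\sum_ls_l(U_l,m_l)$ for good $s$, and $(U(s),m(s))=(0,0)$ otherwise. Given $s$, let $(x,\xi)$ be centered Gaussian with covariance
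\[
\Gamma_s=\begin{bmatrix}I+aU(s)&a\,m(s)\\ a\,m(s)^\top&\sigma^2\end{bmatrix}.
\]
Since $n\ge n_0$, the two lemmas give
\[
\|aU(s)\|\le3\tau,\qquad\|a\,m(s)\|\le10\sqrt\tau\min(\sigma,B).
\]
Hence $\Gamma_0/2\preceq\Gamma_s\preceq3\Gamma_0/2$. The regression vector of this model is
\[
\beta+a\theta_s,\qquad\theta_s=(I+aU(s))^{-1}m(s).
\]
Its norm is at most $\sqrt3B+B/4\le2B$, and the noise variance is at most $\E\xi^2=\sigma^2$. Thus all these models lie in $\cG(2B,\sigma)$. When $\Sigma$ is known we have $\Psi=0$, so they all have $\Sigma=I$.

\medskip\noindent\textbf{The signs cannot be recovered.} If the spectra of $X$ and $Y$ lie in $[1/2,3/2]$, then
\begin{equation}\label{eq:kl}
\mathrm{KL}\big(\cN(0,X),\cN(0,Y)\big)\le C\|X-Y\|_F^2 .
\end{equation}
Indeed, the left side equals $\frac12\sum_i(\nu_i-1-\log\nu_i)$, where the $\nu_i\in[1/3,3]$ are the eigenvalues of $Y^{-1/2}XY^{-1/2}$.

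Consider two good sign vectors which differ only at $l$. Conditioning on the patterns, \eqref{eq:kl} and (iv) bound the divergence between the two laws of the data by $Cna^2=C\tau^2$. By Pinsker's inequality, their total variation distance is at most $C\tau$. Among the pairs which differ only at $l$, a fraction at most $2\tau$ contain a vector that is not good. The laws of the data given $s_l=1$ and given $s_l=-1$ are therefore within total variation distance $C\tau$. This distance equals $\E|\E[s_l\mid\text{data}]|$. For $u_s=\sum_ls_ld_le_l$, we conclude that
\begin{equation}\label{eq:post}
\|u_s\|^2=S,\qquad\E\big\|\E[u_s\mid\text{data}]\big\|^2\le C\tau S .
\end{equation}

\medskip\noindent\textbf{The risk.} By (ii),
\[
\E\Big\langle\sum_ls_lm_l,u_s\Big\rangle=\sum_ld_l\,e_l^\top m_l\ge S/2 .
\]
By Cauchy--Schwarz, discarding the vectors $s$ that are not good changes this expectation by at most $10\sqrt\tau S$. Also $\|\theta_s-m(s)\|\le6\tau\|m(s)\|$. Therefore
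\[
\E\langle\theta_s,u_s\rangle\ge S/2-C\sqrt\tau S,\qquad\E\|\theta_s\|^2\le400S .
\]
Given an estimator $\hat\beta$, put $\hat\theta=(\hat\beta-\beta)/a$, and suppose that $\E\|\hat\theta-\theta_s\|^2\le S/16$. Then $\E\|\hat\theta\|^2\le CS$, and \eqref{eq:post} gives
\[
S/4-C\sqrt\tau S\le\E\langle\hat\theta,u_s\rangle=\E\big\langle\hat\theta,\E[u_s\mid\text{data}]\big\rangle\le C\sqrt\tau S .
\]
The constants here do not depend on $\tau$, so this is impossible for small $\tau$. Every estimator thus has average risk at least $a^2S/16\ge c\Phi/n$, which completes the proof.

\subsubsection{Proof of Lemma \ref{lem:ridge}}

Both claims are trivial when $\Sigma$ is known, so let it be unknown. For admissible $w$ we have $\E[w_j1_{j,k\in A}]=1-\mu_{jk}$. By Cauchy--Schwarz,
\[
\E w_j^2+\frac{\mu_{jk}^2}{\pi_{jk}}\ge\frac{(1-\mu_{jk})^2+\mu_{jk}^2}{\pi_{jk}}\ge\frac1{2\pi_{jk}} .
\]
Summing over $j$ gives $\Phi\ge\min(\sigma^2,B^2)\Psi/2$, which is the first claim.

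Clearly $F\le\Phi$. Suppose that $F<\Phi/8$, and let $w$ attain $F$. For each $j$, let $k_*$ minimize $\pi_{jk}$ over $k\in[p]$, and modify $w_j$ as follows.
\begin{itemize}
\item[--] If $\pi_{jk_*}\ge\zeta$, keep $w_j$. Then $\mu_{jk}^2/\pi_{jk}\le2\mu_{jk}^2/(\pi_{jk}+\zeta)$ for all $k$.
\item[--] If $\pi_{jk_*}<\zeta$, then $B^2\mu_{jk_*}^2/(2\zeta)\le F<\Phi/8$, so $|\mu_{jk_*}|<1/2$. Replace $w_j$ by $w_j'=w_j1_{k_*\in A}/(1-\mu_{jk_*})$. This function has mean one and satisfies $|w_j'|\le2|w_j|$. Its support has probability at most $\pi_{jk_*}\le\pi_{jk}$ for every $k$. By Cauchy--Schwarz,
\[
\E[(w_j')^21_{k\in M}]+\frac{(\E[w_j'1_{k\in M}])^2}{\pi_{jk}}\le2\E[(w_j')^21_{k\in M}]\le8\E[w_j^21_{k\in M}].
\]
\end{itemize}
The new weights are admissible, and their objective in \eqref{eq:Phi} is at most $8F<\Phi$. This is a contradiction.

\subsubsection{Proof of Lemma \ref{lem:dirs}}

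\noindent\textbf{Duality.} For $t\in[0,\infty)^p$, define
\[
\phi_j(t)=\min_{w_j}\left\{\E\Big[w_j^2\Big(\sigma^2+\sum_{k\in M}t_k\Big)\Big]+\sum_k\frac{t_k\mu_{jk}^2}{\bar\pi_{jk}+\zeta}\right\},
\]
where $w_j$ is admissible. This function is positive and nondecreasing in each coordinate. It does not depend on $t_j$, since $w_j=0$ when $j\in M$. The objective is convex in $w_j$ and affine in $t$. By the minimax theorem on the simplex, there is $t^*\ge0$ with
\[
\sum_kt_k^*=B^2,\qquad\sum_jd_j^2=F,\qquad\text{where }d_j:=\sqrt{\phi_j(t^*)} .
\]

Let $\beta$ be a center, put $t_k=\beta_k^2$, and suppose that $\phi_j(t)\ge d_j^2$. We claim that there is $h_j\in\R^p$, with $h_{j,j}=0$ and with $h_j=0$ when $\Sigma$ is known, such that
\begin{equation}\label{eq:dual}
\sum_k(\pi_{jk}+\zeta)h_{j,k}^2+\E\left[1_{0,j\in\cA}\frac{r_j^2}{v}\right]\le1,\qquad r_j:=d_j+\beta_M^\top h_{j,M}.
\end{equation}
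Indeed, let $w_j$ attain $\phi_j(t)$. On every pattern of positive probability containing $0$ and $j$, the Lagrange condition reads
\[
w_jv+\sum_{k\in M}\frac{t_k\mu_{jk}}{\bar\pi_{jk}+\zeta}=\phi_j(t).
\]
The multiplier on the right is identified by multiplying by $w_j$ and taking expectations. Set
\[
h_{j,k}=-\frac{d_j\beta_k\mu_{jk}}{\phi_j(t)(\bar\pi_{jk}+\zeta)} .
\]
Then $r_j=d_jw_jv/\phi_j(t)$ on these patterns, and the left side of \eqref{eq:dual} equals $d_j^2/\phi_j(t)\le1$.

\medskip\noindent\textbf{One direction per feature.} Define
\[
\Delta_j=\begin{bmatrix}e_j\\-\beta_j\end{bmatrix}\begin{bmatrix}h_j\\ d_j\end{bmatrix}^\top+\begin{bmatrix}h_j\\ d_j\end{bmatrix}\begin{bmatrix}e_j\\-\beta_j\end{bmatrix}^\top
=\begin{bmatrix}e_jh_j^\top+h_je_j^\top&d_je_j-\beta_jh_j\\ (d_je_j-\beta_jh_j)^\top&-2\beta_jd_j\end{bmatrix}.
\]
If $j\in M$, then $R_\cA(e_j,-\beta_j)=0$, and so $R_\cA\Delta_jR_\cA^\top=0$. If $0,j\in\cA$, then
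\begin{equation}\label{eq:seen}
R_\cA\Delta_jR_\cA^\top=\begin{bmatrix}e_jh_{j,A}^\top+h_{j,A}e_j^\top&(r_je_j-\beta_jh_{j,A})/\sqrt v\\ (r_je_j-\beta_jh_{j,A})^\top/\sqrt v&-2\beta_jr_j/v\end{bmatrix}.
\end{equation}
If $j\in\cA$ and $0\notin\cA$, only the upper left block is present. By \eqref{eq:dual}, the variable
\[
X_j=1_{j\in\cA}\|h_{j,A}\|^2+1_{0,j\in\cA}\,r_j^2/v
\]
has expectation at most one.

The matrices $D_l$ will be combinations of the $\Delta_j$ over disjoint sets of indices, with coefficients in $[-1,1]$. Property (iii) follows from this alone. We have $\sum_ls_lU_l=G+G^\top$, where row $j$ of $G$ is either zero or $h_j^\top$ times a number in $[-1,1]$. If $\Sigma$ is known, then $G=0$. Otherwise, \eqref{eq:dual} and Cauchy--Schwarz give
\[
\|Gu\|^2\le\sum_j\sum_k\frac{u_k^2}{\pi_{jk}}\le\Psi\|u\|^2\qquad\text{for all }u\in\R^p .
\]
For the other properties we distinguish two cases.

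\medskip\noindent\textbf{Case I: $d_l^2\ge F/260$ for some $l$.} Take $L=\{l\}$, $\beta_l=0$, and $\beta_k=\sqrt{t_k^*}$ for $k\ne l$. Then $\phi_l(t)=d_l^2$, so $\Delta_l$ is defined, and we put $D_l=\Delta_l$. Its corner entry is zero, $m_l=d_le_l$, and $\|R_\cA D_lR_\cA^\top\|_F^2=2X_l$. All the properties hold.

\medskip\noindent\textbf{Case II: $d_j^2<F/260$ for all $j$.} The corner entry of \eqref{eq:seen} can now be large on patterns with small $v$. We cancel it by pairing features. Put
\[
\rho^2=2B^2/F,\qquad\beta_j=\max\big\{\sqrt{t_j^*},\,\rho d_j\big\},\qquad J=\{j:t_j^*\le\rho^2d_j^2\}.
\]
Then $\|\beta\|^2\le3B^2$. Since $t\ge t^*$, every $h_j$ is defined. We have $\sum_{j\notin J}d_j^2\le B^2/\rho^2=F/2$. Also, \eqref{eq:dual} and Lemma \ref{lem:ridge} give $\rho^2\|h_j\|^2\le\rho^2/\zeta=2\Phi/F\le16$. In summary,
\begin{equation}\label{eq:J}
\sum_{j\in J}d_j^2\ge F/2,\qquad\text{and}\qquad\beta_j=\rho d_j,\quad\rho\|h_j\|\le4\quad\text{for }j\in J .
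\end{equation}

Sort $J$ by decreasing $d_j$, and cut it into consecutive groups of 65, the last of which may be incomplete. In each complete group, let $j$ be the first index. By \eqref{eq:J}, one of the other 64 indices, say $l$, satisfies $\rho|h_{j,l}|\le1/2$. Put this $l$ in $L$, and define
\[
D_l=\Delta_l-\kappa\Delta_j,\qquad\kappa=d_l^2/d_j^2\le1 .
\]
Then $\beta_ld_l=\kappa\beta_jd_j$, so the corner entry of $D_l$ vanishes. Note also that $\kappa d_j\le d_l$ and $\kappa\beta_j\le\beta_l$.

For (i), the first group contributes less than $F/4$ to the sum in \eqref{eq:J}. Each later group contributes at most $65d_l^2$, where $l$ is the index selected in the preceding group. Hence $65S\ge F/4$, and clearly $S\le F$.

For (ii), \eqref{eq:J} gives $\|m_l\|\le5d_l+5\kappa d_j\le10d_l$. Since $h_{l,l}=0$,
\[
e_l^\top m_l=d_l+\kappa\beta_jh_{j,l}\ge d_l-\rho d_l|h_{j,l}|\ge d_l/2 .
\]

For (iv), we show that $\|R_\cA D_lR_\cA^\top\|_F^2\le C(X_j+X_l)$ for every pattern. This is immediate if $0\notin\cA$, so let $0\in\cA$ and $i\in\{j,l\}\cap\cA$. If $\beta_i^2>64v$, then
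\[
|\beta_M^\top h_{i,M}|\le\sqrt v\,\|h_i\|\le\frac{\rho d_i}{8}\cdot\frac4\rho=\frac{d_i}2 ,
\]
so $r_i\ge d_i/2$. Together with \eqref{eq:J}, this shows that
\begin{equation}\label{eq:dich}
\beta_i^2>64v\quad\Longrightarrow\quad\beta_i\|h_i\|\le4d_i\le8r_i .
\end{equation}
Whether or not $\beta_i^2>64v$, we therefore have $\beta_i^2\|h_{i,A}\|^2/v\le64X_i$. By \eqref{eq:seen}, the squared entries of $R_\cA\Delta_iR_\cA^\top$ other than the corner sum to at most $130X_i$. It remains to bound the corner of $R_\cA D_lR_\cA^\top$, which is
\[
Z=-\frac2v\left(1_{l\in A}\,\beta_lr_l-\kappa1_{j\in A}\,\beta_jr_j\right).
\]
\begin{itemize}
\item[--] If $\beta_l^2\le64v$, then $\kappa\beta_j\le\beta_l\le8\sqrt v$, and so $|Z|\le16(\sqrt{X_l}+\sqrt{X_j})$.
\item[--] If $\beta_l^2>64v$, then also $\beta_j^2>64v$. Since $v\ge\|\beta_M\|^2$, both $j$ and $l$ are available. The terms $\beta_ld_l$ and $\kappa\beta_jd_j$ cancel, and \eqref{eq:dich} gives
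\[
|Z|=\frac2v\left|\beta_l\beta_M^\top h_{l,M}-\kappa\beta_j\beta_M^\top h_{j,M}\right|\le\frac{2(\beta_l\|h_l\|+\beta_j\|h_j\|)}{\sqrt v}\le16\big(\sqrt{X_l}+\sqrt{X_j}\big).
\]
\end{itemize}
Taking expectations proves (iv).

\subsection{Proof of Theorem \ref{th:rigid}}\label{pf:rigid}

\noindent\textbf{Part (a).} The matrix $H$ is a positive combination of the projections $P_M$ of positive probability. It is nonsingular exactly when their ranges span $\R^p$. Since the vectors $\Sigma^{1/2}e_j$ form a basis, this means that the corresponding sets $A$ cover $[p]$.

\medskip\noindent\textbf{Part (b).} Given $M$, the residual $y-\bar x^\top\beta$ is centered Gaussian with standard deviation
\[
\varrho_M(\beta)=\left(\sigma_0^2+\|\beta_0\|_{\bar\Sigma_M}^2+\|\beta-\beta_0\|_{\Sigma-\bar\Sigma_M}^2\right)^{1/2}.
\]
Put $s_M=\|\beta\|_{\bar\Sigma_M}$. As in \cite[Theorem 2]{rigid}, $\cL=\E[\varrho_M^2+2c_0\gamma\varrho_Ms_M+\gamma^2s_M^2]$. We rewrite this as
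\[
\cL=c_0\,\E(\varrho_M+\gamma s_M)^2+(1-c_0)\,\E[\varrho_M^2+\gamma^2s_M^2].
\]
The first term is convex, since $\varrho_M+\gamma s_M$ is convex and nonnegative. The second expectation is a quadratic function with matrix $\E[\Sigma-\bar\Sigma_M+\gamma^2\bar\Sigma_M]\succeq\min(1,\gamma^2)\Sigma$.

\medskip\noindent\textbf{Part (c).} We use the following result, in which $\gamma_2$ is Talagrand's chaining functional.

\begin{lemma}[Theorem 3.1 in \cite{kmr}]\label{lem:kmr}
Let $\mathcal T$ be a set of matrices, with radii $d_F$ and $d_2$ in the Frobenius and spectral norms, and put $\Gamma=\gamma_2(\mathcal T,\|\cdot\|)$. For a standard Gaussian vector $g$ and $t>0$,
\[
\sup_{Y\in\mathcal T}\left|\|Yg\|^2-\|Y\|_F^2\right|\le C\big(\Gamma(\Gamma+d_F)+d_Fd_2\big)+t,
\]
except with probability at most $2\exp\left(-c\min\{t^2/(d_2^2(\Gamma+d_F)^2),\,t/d_2^2\}\right)$.
\end{lemma}

Put $\theta_0=\Sigma^{1/2}\beta_0$, $a_i=\Sigma^{-1/2}\bar x_i$, $\omega_i=\omega(M_i)$ and $P_i=P_{M_i}$. Given the patterns, $a_i=P_ig_i$ with independent standard Gaussian vectors $g_i$. The variable $\xi_i=y_i-a_i^\top\theta_0$ is then centered, independent of $a_i$, and of variance at most $v_*/\omega_i$. Let $\hat H=n^{-1}\sum_i\omega_ia_ia_i^\top$.

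We first show that $\hat H\succeq H/2$ with probability at least $1-\eta/3$. The matrices $W_i=\omega_iH^{-1/2}P_iH^{-1/2}/n$ satisfy $0\preceq W_i\preceq W:=H^{-1}/n$ and $\sum_i\E W_i=I$. Hence
\[
\E\Big\|\sum_iW_i-I\Big\|_F^2\le\sum_i\E\tr(W_iW)=\frac{\peff}{n},
\]
and $\|\sum_iW_i-I\|\le1/4$ except with probability $16\peff/n$. Condition on such patterns. For a unit vector $u$, let $Y_u$ be the block diagonal matrix whose $n$ blocks are the rows $\sqrt{\omega_i/n}\,u^\top H^{-1/2}P_i$. With $g=(g_1,\dots,g_n)$,
\[
\|Y_ug\|^2=u^\top H^{-1/2}\hat HH^{-1/2}u,\qquad\tfrac34\le\|Y_u\|_F^2\le\tfrac54,\qquad\|Y_u-Y_{u'}\|\le\|u-u'\|_W .
\]
Also $d_2^2\le\|W\|\le\peff/n$. The majorizing measure theorem \cite{talagrand} bounds $\gamma_2$ of the unit sphere in the norm $\|\cdot\|_W$ by $C\E\|W^{1/2}g_1\|$, so $\Gamma\le C\sqrt{\peff/n}$. Lemma \ref{lem:kmr} with $t=1/8$ now gives $\hat H\succeq H/2$, except with probability $2e^{-cn/\peff}$. For $n\ge C\peff/\eta$, the two failure probabilities sum to at most $\eta/3$.

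Let $\hat\theta^0$ be the weighted least squares solution in these coordinates. Given the patterns and the $a_i$, it is unbiased for $\theta_0$, with covariance at most $v_*\hat H^{-1}/n$. For $f\in\R^n$, write $\|f\|_n^2=n^{-1}\sum_i\omega_if_i^2$, and put $V=3v_*/\eta$. By Markov's inequality, with probability at least $1-\eta$,
\begin{equation}\label{eq:event}
\hat H\succeq H/2,\qquad\|\hat\theta^0-\theta_0\|^2\le2V\peff/n,\qquad\|\xi\|_n^2\le V .
\end{equation}
This event does not depend on $\gamma$, and the rest of the argument is deterministic.

Let $\hat\theta=\Sigma^{1/2}\hat\beta^\gamma$, and put
\[
r_i=y_i-a_i^\top\hat\theta,\qquad s_i=\|(I-P_i)\hat\theta\|,\qquad\ell_i=|r_i|+\gamma s_i .
\]
Comparing the objective with its value at $\theta_0$ gives $\|\ell\|_n\le(1+\gamma)\sqrt V$. Therefore
\[
\sqrt{\lambda/2}\,\|\hat\theta-\theta_0\|\le\|\xi-r\|_n\le(2+\gamma)\sqrt V .
\]
Since $\lambda\le1$, this proves the claim for $\gamma\ge1$. For $\gamma\le1$, it gives $\|s\|_n\le\sqrt{v_*}+\|\hat\theta-\theta_0\|\le C\sqrt{V/\lambda}$. The optimality condition of \eqref{eq:rigid} is
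\[
\sum_i\omega_i\ell_i(-\varsigma_ia_i+\gamma q_i)=0,
\]
where $\varsigma_i$ is a subgradient of $|\cdot|$ at $r_i$, and $\|q_i\|\le1$. Since $\ell_i\varsigma_i=r_i+\gamma s_i\varsigma_i$, it can be written as
\[
\hat H(\hat\theta-\hat\theta^0)=\frac\gamma n\sum_i\omega_i(s_i\varsigma_ia_i-\ell_iq_i).
\]
By Cauchy--Schwarz, $\|\hat H^{-1/2}n^{-1}\sum_i\omega_if_ia_i\|\le\|f\|_n$ for every $f$. Thus
\[
\|\hat\theta-\hat\theta^0\|\le\gamma\left(\sqrt{2/\lambda}\,\|s\|_n+\frac2\lambda\|\ell\|_n\right)\le\frac{C\gamma\sqrt V}{\lambda}.
\]
Combining this with \eqref{eq:event} proves (c).

\medskip\noindent\textbf{Part (d).} For every $M$, we have $\varrho_M(0)^2=\sigma_0^2+\|\beta_0\|_\Sigma^2>0$. The derivative of $\cL$ at zero in the direction $u$ is therefore
\[
-2u^\top\E[\Sigma-\bar\Sigma_M]\beta_0+2c_0\gamma\left(\sigma_0^2+\|\beta_0\|_\Sigma^2\right)^{1/2}\E\|u\|_{\bar\Sigma_M}.
\]
By (b), zero is the unique minimizer exactly when this is nonnegative for all $u$. Considering $u$ and $-u$ gives the stated condition.

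\medskip\noindent\textbf{Part (e).} Let $(\lambda_k,u_k)$ be orthonormal eigenpairs of $H$. For a small universal $\tau\le1/2$ and $s\in\{-1,1\}^p$, put
\[
\theta_s=a\sum_k\frac{s_ku_k}{\sqrt{\lambda_k}},\qquad a^2=\tau^2\min\left\{\frac{\sigma^2}n,\frac{B^2}{\peff}\right\}.
\]
Then $\|\theta_s\|^2=a^2\peff\le\tau^2B^2$. Take $\beta_0=\Sigma^{-1/2}\theta_s$ and $\sigma_0^2=\sigma^2-a^2\peff$. The covariance of $(\Sigma^{-1/2}x,y/\sigma)$ has identity diagonal blocks and off-diagonal block $\theta_s/\sigma$. A sample reveals $y$ and the component of $\Sigma^{-1/2}x$ in the range of $P_M$. By \eqref{eq:kl}, the divergence caused by flipping $s_k$ is at most
\[
\frac{Cna^2\,\E\|P_Mu_k\|^2}{\lambda_k\sigma^2}=\frac{Cna^2}{\sigma^2}\le C\tau^2 .
\]
For small $\tau$ and uniform $s$, any guess of $s_k$ is thus wrong with probability at least $1/4$. Summing over the orthogonal directions, every estimator of $\theta_s$ has average squared error at least $a^2\peff/4$. Projecting an estimator onto the convex hull of the $\theta_s$ does not increase its loss, and bounds that loss by $4a^2\peff$. Hence, for some $s$, the loss is at least $a^2\peff/8$ with probability at least $1/32$.

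\subsection{Proof of Proposition \ref{prop:weighted}}\label{pf:weighted}

By Theorem \ref{th:main} and Markov's inequality, $\|\tilde\beta-\beta_0\|\le\sigma$ with probability at least $1-\eta$. Condition on such a $\tilde\beta$. Then
\[
\|\beta_0\|_{\bar\Sigma_M}^2\le2\|\beta_{0,M}\|^2\le4\sigma^2+4\|\tilde\beta_M\|^2,
\]
so $v_*\le5\sigma^2$. Next, $H=\Sigma^{1/2}\E[\omega\,\Sigma_{AA}^{-1}]\Sigma^{1/2}$, where the inverse is padded with zeros. Let $w$ attain $\Phi^\circ$. Using $I/2\preceq\Sigma\preceq2I$, then Cauchy--Schwarz with $\E w_j=1$, and finally $\|\tilde\beta\|\le B$, we get
\[
\peff\le4\sum_j\frac1{\E[\omega1_{j\in A}]}\le4\sum_j\E\frac{w_j^2}{\omega}\le\frac{4\Phi^\circ}{\sigma^2}.
\]
The claim now follows from Theorem \ref{th:rigid}(c).

\subsection{Proof of Proposition \ref{prop:ex}}\label{pf:ex}

\noindent\textbf{Part (a).} The weights $w_j=1_{0,j\in\cA}/\pi_{0j}$ have $\E w_j^2=1/\pi_{0j}$ and $0\le\mu_{jk}\le1$, which gives the upper bound. Conversely, every admissible $w$ has $\E w_j^2\ge1/\pi_{0j}$, and Lemma \ref{lem:ridge} gives $\Phi\ge B^2\Psi/2$.

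\medskip\noindent\textbf{Part (b).} The objective is convex and invariant under permutations of the features. We may therefore take $w_j=1_{j\in A}\,\psi(|M|)/q$. Let $N$ be binomial with parameters $(p-1,1-q)$, and write $\psi=\psi(N)$. The constraint is $\E\psi=1$, and the objective is
\begin{equation}\label{eq:bern}
\frac{p\sigma^2}{q}\E\psi^2+\frac{B^2}{q}\E[\psi^2N]+\frac{(p-1)B^2}{q^2}\mu^2,\qquad\mu=\frac{\E[\psi N]}{p-1}.
\end{equation}
The choices $\psi=1_{N=0}/q^{p-1}$ and $\psi=1$ give the upper bound.

For the lower bound, the first term of \eqref{eq:bern} is always at least $p\sigma^2/q$. The three numbers
\[
\psi(0)q^{p-1},\qquad\mu,\qquad\nu=\E\left[\psi\,1_{N\ge1}\Big(1-\frac N{p-1}\Big)\right]
\]
sum to one, so one of them is at least $1/3$.
\begin{itemize}
\item[--] If $\psi(0)q^{p-1}\ge1/3$, the first term is at least $p\sigma^2/(9q^p)$.
\item[--] If $\mu\ge1/3$, the third term is at least $(p-1)B^2/(9q^2)$.
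\item[--] If $\nu\ge1/3$, let $N'$ be binomial with parameters $(p-2,1-q)$. By Cauchy--Schwarz,
\[
\frac19\le\E[\psi^2N]\;\E\frac{2(1-N/(p-1))}{N+1}=2q\,\E[\psi^2N]\;\E\frac1{N'+1}\le\frac{2q\,\E[\psi^2N]}{(p-1)(1-q)} .
\]
The second term is then at least $(p-1)(1-q)B^2/(18q^2)$.
\end{itemize}
Each case gives the claimed lower bound.

\end{document}
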